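# Posterior, maximum likelihood and bootstrap gene trees: how long must genes be for ASTRAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** ASTRAL is statistically consistent on true gene trees, but it is run on trees estimated from finitely many sites. The study that introduced it found bootstrap gene trees to be a worse input than maximum likelihood (ML) gene trees, and left open whether Bayesian samples would be better.

**Results:** We compare the three inputs under the multi-species coalescent. We assume a fixed number of species, a known reversible substitution model, bounded branch lengths and rates, and a sufficiently small mutation rate in the root population. With $m$ sites per gene, ML biases the distribution of gene tree topologies by an explicit term of order $1/\sqrt m$. Bootstrapping multiplies this term by exactly $\sqrt2$. Exact sampling from the posterior cancels it and leaves a bias of $O(1/m)$, under standard priors that ignore the coalescent. Hence, if the shortest internal species branch has length $f$, ASTRAL needs $O(1/f)$ sites per gene with posterior samples, and this order is tight in the worst case. With ML trees, the worst-case requirement is of order $1/f^2$. For a single short branch we find the sharp threshold and show that, when it is positive, bootstrap trees need asymptotically twice as many sites as ML trees.

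## 1 INTRODUCTION

Summary methods estimate a tree for each gene and then combine these trees into a species tree. ASTRAL (Mirarab *et al.*, 2014) does so by maximizing the number of quartet trees shared with its input. On true gene trees it is consistent under the multi-species coalescent, and its exact version needs $O(f^{-2}\log n)$ genes, where $n$ is the number of species and $f$ is the shortest internal branch in coalescent units (Shekhar *et al.*, 2018).

Estimated gene trees are harder to analyse, because adding genes does not remove a bias shared by all of them. Roch and Warnow (2015) obtained positive results under a molecular clock or under bounds on the estimation error. Roch *et al.* (2019) showed that for every gene length $m$, some species tree makes ASTRAL positively misleading on ML gene trees. Shekhar *et al.* (2018) suggested that genes of length about $f^{-2}$ should suffice. These results do not say whether that length is necessary, or whether it depends on how the gene trees are estimated.

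Simulations indicate that the estimator matters. Mirarab *et al.* (2014) lost accuracy when they replaced ML gene trees by bootstrap replicates. Following DeGiorgio and Degnan (2014), they raised the possibility that Bayesian samples would do better. Sayyari and Mirarab (2016) attributed the poor performance of bootstrapping to the extra discordance among bootstrap trees, and Mirarab (2019) reported simulations in which Bayesian samples did not show the same loss.

We give a theory for this comparison, under the assumptions listed in the abstract and made precise in Section 2. The main finding is that the errors of posterior samples cancel to first order. This would be immediate if the gene trees were drawn from the prior (see Huelsenbeck and Rannala, 2004). However, the coalescent distribution is not even absolutely continuous with respect to the usual priors. The cancellation comes instead from a local symmetry that the two distributions share.

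Section 4 derives the following gene length requirements for ASTRAL, as $f\to0$.

| Input to ASTRAL | Bias in topology frequencies | Sites per gene |
|---|---|---|
| ML trees | $\Gamma/\sqrt m$, to first order | $\sim\kappa^2/f^2$ |
| Bootstrap trees | $\sqrt2\,\Gamma/\sqrt m$, to first order | $\sim2\kappa^2/f^2$ |
| Posterior samples | $O(1/m)$ | $O(1/f)$ |

The first two thresholds are for a single short branch whose constant $\kappa$ is positive. We show that this case is common. For almost all lengths of the other branches, even under a molecular clock for most tree shapes, $\kappa>0$ for at least one resolution of the branch when the populations share a small mutation rate.

The closest technical work is by Susko (2008, 2015), who studied the limiting bootstrap and posterior probabilities for a single gene on a four-taxon star tree, and the attraction of the posterior to long branches. Our local Gaussian model is of the same kind and goes back to Chernoff (1954). The doubling of variance under resampling is also well known (Efron *et al.*, 1996). Our contribution is to integrate these local limits over the coalescent with error bounds, to find the cancellation, and to derive the thresholds.

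## 2 APPROACH

*The model.* The species tree $T^*$ is a rooted binary tree on $n\ge4$ species, with one lineage sampled per species. An internal branch $e$ is a population with length $x_e$ in coalescent units and mutation rate $\mu_e$ per coalescent unit. The root population has infinite length and rate $\mu_{\rm root}$. Each pair of lineages in a population merges at rate 1, and a lineage that spends time $s$ in population $e$ gains length $\mu_es$. Pendant branches contain no mergers, so we give their lengths directly in substitutions per site. No molecular clock is assumed.

This process produces an unrooted gene tree $G$ with edge lengths. On it, $m$ sites evolve independently under a known, stationary, reversible rate matrix $Q$ with positive off-diagonal entries and stationary distribution $\nu$. The $k$ genes are independent.

*Priors.* We identify an unrooted tree $g$ with its vector of split lengths, where absent splits have length 0, and write $|g-g'|$ for Euclidean distance. A prior is a probability density $\pi$ with respect to Lebesgue measure on the edge lengths of each binary topology. We assume that, for every $a>0$, $\log\pi$ is Lipschitz on the trees whose pendant edges are all at least $a$. A uniform topology with independent, identically distributed exponential edge lengths qualifies. So does a uniform topology with a gamma total length divided uniformly among the edges.

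*Three estimators.* Each returns a binary topology $\hat G$.

- **ML:** maximize the likelihood over topologies and lengths in $[0,\infty]$, contract the internal edges of length zero, and resolve the result uniformly at random.
- **BS:** apply ML to a bootstrap resample of the $m$ sites.
- **PS:** draw a topology from the posterior distribution under $\pi$.

Let $P(T)$ be the probability that $G$ has topology $T$, and let $P_m^{\rm ML}(T)$, $P_m^{\rm BS}(T)$ and $P_m^{\rm PS}(T)$ be the probabilities that $\hat G=T$.

*Admissible species trees.* Fix positive bounds $\ell_{\min},\ell_{\max},x_{\max},\mu_{\min},\mu_{\max}$. We call $T^*$ *admissible* if its pendant lengths lie in $[\ell_{\min},\ell_{\max}]$, each $x_e$ lies in $[0,x_{\max}]$, all rates lie in $[\mu_{\min},\mu_{\max}]$, and $\mu_{\rm root}\le\mu_0$. The constant $\mu_0>0$ is chosen in Section 3 and depends only on $n,Q,\pi$ and $\ell_{\min}$. Its role is to make saturated genes rare.

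THEOREM 1. *For every admissible species tree there are numbers $\Gamma(T)=O(1)$, given by (9) below, such that for all $m\ge2$ and all binary topologies $T$,*

$$
\begin{aligned}
P_m^{\rm ML}(T)&=P(T)+\Gamma(T)/\sqrt m+O(\log^3m/m),\\
P_m^{\rm BS}(T)&=P(T)+\sqrt2\,\Gamma(T)/\sqrt m+O(\log^3m/m),\\
P_m^{\rm PS}(T)&=P(T)+O(1/m).
\end{aligned}
$$

*The implied constants depend only on $n,Q,\pi$ and the fixed bounds. In particular, they do not depend on the shortest internal branch.*

The idea is as follows. Most errors occur on genes with a single internal edge of length about $1/\sqrt m$. Such an edge arises when three lineages merge almost simultaneously, so the coalescent gives its three resolutions nearly the same density. The prior does too. Near the polytomy, the posterior therefore moves as much probability from one resolution to another as it moves back. ML has no such balance.

Section 3 proves the theorem, and Section 4 applies it to ASTRAL.

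## 3 ANALYSIS

*Conventions.* Until we average over the coalescent, the trees $g,g_0,y$ have pendant edges at least $\ell_{\min}$ and all edges at most $L$. A competing tree $g'$ is unrestricted. The letters $c,C$ denote positive constants depending only on $n,Q,\pi,\ell_{\min}$, and $K\ge1$ denotes a quantity of the form $Ce^{CL}$. All three may change between occurrences. For example, $(1+u)^3e^{-u^2/K}\le Ke^{-u^2/K}$ for $u\geq0$.

Let $p(g)$ be the distribution of one site pattern. On each topology it is analytic in the edge lengths, with bounded derivatives of each fixed order. Its entries are at least $c$ whenever the pendant edges are at least $\ell_{\min}/2$. Let $\hat p$ be the vector of observed pattern frequencies, or of resampled frequencies for BS. In both cases, Hoeffding's inequality gives

$$\Pr\big(\sqrt m\,|\hat p-p(g)|>r\mid G=g\big)\le Ce^{-cr^2}.\tag{1}$$

Throughout, $\tau$ is a topology that is binary except for one vertex of degree four. This vertex separates leaf sets $A_1,\dots,A_4$, and we call its four edges the *stems*. The resolutions $\tau_1,\tau_2,\tau_3$ pair $A_1$ with $A_2,A_3,A_4$, respectively. For edge lengths $y$ on $\tau$, let $W$ be the matrix with columns $\partial_ep(y)$, $e\in\tau$. Let $w_j$ be the derivative of $p$ with respect to the new edge of $\tau_j$, at length zero.

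### 3.1 Identifiability and localization

LEMMA 1. *(a) For every $g'$, $|p(g')-p(g)|\ge\min(1,|g'-g|)/K$.*

*(b) The smallest singular value of $(W,w_1,w_2,w_3)$ is at least $1/K$.*

Proof: Choose $\phi$ with $Q\phi=-\lambda\phi$, $\lambda>0$ and $E_\nu\phi^2=1$. If $z_a$ is the state at leaf $a$ and $d$ is the path distance, then

$$M_{ab}=E[\phi(z_a)\phi(z_b)]=e^{-\lambda d_{ab}}.$$

This moment is linear in $p$ and is at least $1/K$ at $g$. So if $|p(g')-p(g)|\le1/K$ for a suitable $K$, the distances in $g$ and $g'$ differ by at most $K|p(g')-p(g)|$. The length of a split $A|B$ is the positive part of

$$\tfrac12\min_{a,a'\in A;\ b,b'\in B}(d_{ab}+d_{a'b'}-d_{aa'}-d_{bb'})$$

(Buneman, 1971). This expression is Lipschitz in $d$, which proves (a).

For (b), choose leaves $a,b,c,d$ from the four sets and let $M_{abcd}=E[\phi(z_a)\phi(z_b)\phi(z_c)\phi(z_d)]$. Consider the map from $p$ to the logarithms of $M_{abcd}$ and of all the pairwise moments. Its differential at $p(y)$ has norm at most $K$. It suffices to show that this differential sends $(W,w_1,w_2,w_3)$ to an injective matrix that does not depend on $y$.

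The derivative of $\log M_{ab}$ along an edge is $-\lambda$ if the edge separates $a$ from $b$, and 0 otherwise. Suppose a linear combination of the columns annihilates all these coordinates. Comparing the three pairings of $a,b,c,d$ shows that $w_1,w_2,w_3$ have a common coefficient $\alpha$. The three new splits together separate each pair of leaves as often as the four stems do. Since distances determine the edge lengths of $\tau$, the stems have coefficient $-\alpha$ and all other edges have coefficient 0.

The derivative of $\log M_{abcd}$ along an edge of $\tau$ is $-\lambda$ or 0, and is $-\lambda$ for each stem. Along each $w_j$ it is $-\lambda'$, where $\lambda'=-E_\nu[\phi^2Q(\phi^2)]/E_\nu\phi^4$. On this coordinate the combination therefore equals $\alpha(4\lambda-3\lambda')$. Reversibility and the identity $4(s-t)(s^3-t^3)-3(s^2-t^2)^2=(s-t)^4$ give

$$(4\lambda-3\lambda')E_\nu\phi^4=\tfrac12\sum_{x\ne x'}\nu_xQ_{xx'}\big(\phi(x)-\phi(x')\big)^4>0.$$

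So the combination vanishes only if $\alpha=0$. ∎

Put $c_0=\min(1,\ell_{\min}/2)$. Given a centre $g_0$, define

$$X=\sqrt m\,(\hat p-p(g_0)),\qquad \Lambda(g')=m\sum_z\hat p(z)\log\frac{p(g')(z)}{p(g_0)(z)}.$$

LEMMA 2. *Let $0<R\le c_0\sqrt m$, and suppose that $|X|\le R/K$ for a sufficiently large $K$. Then every $g'$ with $\Lambda(g')\ge0$ satisfies $\sqrt m\,|g'-g_0|\le K|X|<R$. The posterior probability of $\{\sqrt m\,|g'-g_0|\ge R\}$ is at most $Ke^{-R^2/K}$.*

Proof: We have $\Lambda(g')=m\,\mathrm{KL}(\hat p\|p(g_0))-m\,\mathrm{KL}(\hat p\|p(g'))$. Bound the first divergence by $\chi^2$, and the second by Pinsker's inequality and Lemma 1(a). This gives

$$\Lambda(g')\le C|X|^2-m\min(1,|g'-g_0|)^2/K,\tag{2}$$

which proves the first claim.

Let $V=m^{-(2n-3)/2}$. Take a binary resolution of $g_0$ and lengthen each edge by at most $c_0/\sqrt m$. On the resulting trees, $\Lambda\ge-C(1+|X|^2)$ and $\pi\ge1/K$. Hence $\int e^\Lambda\pi\ge Ve^{-C|X|^2}/K$.

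Within distance $c_0$ of $g_0$ we have $\pi\le K$. By (2), trees at distance between $R/\sqrt m$ and $c_0$ contribute at most $KVe^{C|X|^2-R^2/K}$ to the integral. More distant trees contribute at most $e^{C|X|^2-m/K}$, which satisfies the same bound. Dividing proves the second claim. ∎

Suppose $g$ is binary with shortest internal edge $t$. Every tree at distance less than $t$ from $g$ has the same topology. Apply (1) and Lemma 2 with $g_0=g$ and $R=\sqrt m\min(t,c_0)$. Since $t\le L$, all three estimators satisfy

$$\Pr(\hat G\text{ is wrong}\mid G=g)\le Ke^{-mt^2/K}.\tag{3}$$

### 3.2 The Gaussian model at a polytomy

Fix $\tau$ and $y$. On vectors whose entries sum to zero, use the inner product $\langle v,v'\rangle=\sum_zv(z)v'(z)/p(y)(z)$. Its norm is within constant factors of the Euclidean norm. A standard Gaussian $Z$ for this inner product has the multinomial covariance of $p(y)$.

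Let $v_j$ be the component of $w_j$ orthogonal to the columns of $W$. Put $\sigma_j=|v_j|$, $a_j(x)=\langle x,v_j\rangle/\sigma_j$ and $\rho_{ij}=\langle v_i,v_j\rangle/(\sigma_i\sigma_j)$. Define

$$J(a)=\int_0^\infty e^{sa-s^2/2}ds,\qquad I_j(x)=\int_0^\infty e^{u\langle x,v_j\rangle-u^2\sigma_j^2/2}du=\frac{J(a_j(x))}{\sigma_j}.$$

The limiting decision rules are as follows.

- $D_j^{\rm PS}=I_j/(I_1+I_2+I_3)$.
- $D_j^{\rm ML}$ is 1 if $a_j$ is positive and the largest of the three, $1/3$ if all three are negative, and 0 otherwise. Ties have probability zero.

For PS and ML, let

$$\psi_{ij}(y,u)=E\,D_j(uv_i+Z)-\mathbf 1\{i=j\},\qquad \beta_j(y)=\sum_{i=1}^3\int_0^\infty\psi_{ij}(y,u)\,du.$$

For BS, use the ML rule with $\sqrt2Z$ in place of $Z$. Since $\sum_j\psi_{ij}=0$, the quantity $\beta_j$ is the net flow into $\tau_j$:

$$\beta_j=\sum_{i\ne j}\int_0^\infty(\psi_{ij}-\psi_{ji})\,du.\tag{4}$$

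LEMMA 3. *(a) For each estimator, $|\psi_{ij}|+|\nabla_y\psi_{ij}|\le Ke^{-u^2/K}$.*

*(b) $\beta^{\rm PS}=0$ and $\beta^{\rm BS}=\sqrt2\,\beta^{\rm ML}$.*

*(c) For $i\ne j$, $\int_0^\infty\psi^{\rm ML}_{ij}du=F_{ij}(\rho)/\sigma_i$, where $F_{ij}$ is positive and analytic on positive definite correlation matrices. In particular, $\beta^{\rm ML}$ is analytic in $y$.*

Proof: (a) It suffices to treat $j\ne i$. By Lemma 1(b), the Gram matrix of $v_1,v_2,v_3$ has eigenvalues in $[1/K,C]$, so $\rho_{ij}\le1-1/K$. Write $a_+=\max(a,0)$. We have $J(a)\le3e^{a_+^2/2}$ for all $a$, and $J(a)\ge e^{a^2/2}$ for $a\ge0$. Both rules therefore satisfy

$$D_j(uv_i+\zeta)\le Ke^{-u^2/K}\quad\text{whenever }|\zeta|\le u/K.\tag{5}$$

Gaussian tail bounds now give the bound on $\psi_{ij}$.

Next, write $\psi_{ij}$ as the integral of $D_j$ against the Gaussian density of $a=(a_1,a_2,a_3)$. At fixed $a$, the $y$-derivative of the integrand is at most $K(1+u+|a|)^2$ times the integrand. By Cauchy–Schwarz, $|\nabla_y\psi_{ij}|\le K(1+u)^2\psi_{ij}^{1/2}$.

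(b) The density of $uv_i+Z$ relative to $Z$ is $e^{u\langle x,v_i\rangle-u^2\sigma_i^2/2}$. Hence, for $i\ne j$,

$$\int_0^\infty\psi_{ij}^{\rm PS}\,du=E\left[\frac{I_i(Z)\,I_j(Z)}{I_1(Z)+I_2(Z)+I_3(Z)}\right].$$

This is symmetric in $i$ and $j$, so (4) vanishes. The ML rule is invariant under positive scaling. Thus $\psi^{\rm BS}_{ij}(y,u)=\psi^{\rm ML}_{ij}(y,u/\sqrt2)$, which gives the factor $\sqrt2$.

(c) Substitute $s=u\sigma_i$. Then $F_{ij}$ is a constant multiple of

$$(\det\rho)^{-1/2}\int_0^\infty\!\!\int_{\mathbb R^3}D_j^{\rm ML}(a)\,e^{-(a^{\mathsf T}\rho^{-1}a-2sa_i+s^2)/2}\,da\,ds.$$

The quadratic form vanishes only when $a=s\rho_{\cdot i}$. For $s>0$, such a point has $a_i$ positive and strictly largest, so it lies outside the closed cone supporting $D_j^{\rm ML}$. On that cone the form is therefore at least a positive multiple of $|a|^2+s^2$. Its real part keeps this property under small complex perturbations of $\rho$, which proves analyticity. ∎

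### 3.3 Approximation for one gene

Let $g$ be binary, with shortest internal edge of length $t$ and second shortest of length $\delta$ (take $\delta=\infty$ if $n=4$). Contracting the shortest edge gives $(\tau,y)$. Let $\tau_i$ be the topology of $g$, and put $u=\sqrt m\,t$.

LEMMA 4. *For each estimator and each binary topology $T$,*

$$\Pr(\hat G=T\mid G=g)-\mathbf 1\{T=\tau_i\}=\sum_j\mathbf 1\{T=\tau_j\}\,\psi_{ij}(y,u)+O\!\left(K\big[E_m(u)+e^{-m\delta^2/K}+m^{-1}\big]\right).$$

*Here $E_m(u)=m^{-1/2}e^{-u^2/K}$ for PS, and $E_m(u)=m^{-1/2}(\log m)^{5/2}\,\mathbf 1\{u\le K\sqrt{\log m}\}$ for ML and BS.*

Proof: Let $R=\min(\sqrt m\,\delta,m^{1/8})$. Errors of size $Ke^{-R^2/K}$ are permitted, because $e^{-m^{1/4}/K}\le K/m$. We may assume that $m$ and $R$ exceed any prescribed quantity $K$, since otherwise the bound is trivial. If $u\ge R/K$, the claim follows from (3) and Lemma 3(a). So assume $u<R/K$ with $K$ large.

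Use the centre $g_0=y$. By (1), the hypothesis of Lemma 2 holds except with probability $Ce^{-R^2/K}$. We may therefore restrict attention to trees at distance less than $R/\sqrt m$ from $y$. Such a tree $g'$ contains all splits of $\tau$. It has some topology $\tau_j$, with lengths $y+h/\sqrt m$ on the old edges and $s/\sqrt m\ge0$ on the new edge.

The gradient of $\Lambda$ in $(s,h)$ equals

$$\sum_z\sqrt m\,\big(\hat p-p(g')\big)(z)\,\frac{\nabla p(g')(z)}{p(g')(z)},$$

where $\nabla p$ is taken with respect to edge lengths. Expanding both factors at $y$ and integrating from $(0,0)$ gives

$$\Lambda=\langle X,sw_j+Wh\rangle-\tfrac12|sw_j+Wh|^2+O\big((|X|+s+|h|)^3/\sqrt m\big).\tag{6}$$

The corresponding error in the gradient is $O((|X|+s+|h|)^2/\sqrt m)$. Write $\Lambda_j^0$ for the first two terms in (6).

*Posterior samples.* The log-prior differs from $\log\pi(y)$ by $O((s+|h|)/\sqrt m)$. Since $R^3\le\sqrt m$,

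$$e^\Lambda\pi=\pi(y)\,e^{\Lambda_j^0}\left[1+O\big((1+|X|+s+|h|)^3/\sqrt m\big)\right].$$

Normalize $e^{\Lambda_j^0}$ to a probability density on the half-space $s\ge0$. By Lemma 1(b), its mass outside radius $r$ is at most $Ke^{C|X|^2-r^2/K}$. So its third moment is at most $K(1+|X|)^3$, and its mass outside radius $R$ is at most $Ke^{-R^2/K}$. Integrating out $h$ shows that the normalizing constant is $I_j(X)$ times a factor independent of $j$. The posterior probability of $\tau_j$ is therefore

$$D_j^{\rm PS}(X)\left[1+O\big(K(1+|X|)^3/\sqrt m\big)\right]+O(Ke^{-R^2/K}).\tag{7}$$

Fix $j\ne i$. Suppose a random vector has the form $X'=uw_i+\zeta$, where $\zeta$ has tails as in (1). The rule $D_j^{\rm PS}$ ignores components along $W$, so (5) gives, for each fixed $r$,

$$E\big[(1+|X'|)^rD_j^{\rm PS}(X')\big]\le Ke^{-u^2/K}.\tag{8}$$

This applies to $X$, whose mean is $uw_i+O(u^2/\sqrt m)$. So the expected error in (7) is within the stated bound.

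It remains to compare $ED_j^{\rm PS}(X)$ with $\psi_{ij}$, which we do by Lindeberg's replacement argument. The vector $X$ is a sum of $m$ independent terms, one per site. Replace them one at a time by independent copies of $uw_i/m+Z/\sqrt m$. The first two moments of an old and a new term differ by $O((1+u^2)m^{-3/2})$, and their sixth absolute moments are $O(m^{-3})$.

Because $J^{(r)}(a)\le C(1+|a|)^rJ(a)$ for $r\le3$, the first three derivatives of $D_j^{\rm PS}$ are bounded by $C(1+|x|)^3D_j^{\rm PS}(x)$. Every partly replaced sum, and every intermediate point in its Taylor expansion, satisfies (8). By Taylor's theorem and Cauchy–Schwarz, each replacement changes the expectation by at most $Km^{-3/2}e^{-u^2/K}$. Summing over the $m$ sites proves the claim for $j\ne i$. The case $j=i$ follows by taking complements.

*ML and bootstrap trees.* By (3) and Lemma 3(a), we may assume $u\le K\sqrt{\log m}$. We use the following consequence of the empirical process approximation of Komlós *et al.* (1975). A centred multinomial vector with $m$ trials, divided by $\sqrt m$, can be coupled to a Gaussian of the same covariance with error at most $C\log m/\sqrt m$, except with probability $C/m$. Here $C$ depends only on the number of categories.

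For a probability vector $p'$, that Gaussian can be written as $\sqrt{p'}\,N-p'\sum_z\sqrt{p'(z)}N_z$, with independent standard normal $N_z$. Replacing $p'$ by $p(y)$ changes it by $O(|p'-p(y)||N|)$. Thus, except with probability $C/m$,

$$X=uw_i+Z+O(K\log m/\sqrt m),\qquad |X|\le K\sqrt{\log m}.$$

For BS, apply the coupling again, conditionally on the data. This replaces $Z$ by a sum of two independent copies.

Let $\eta=K(\log m)^{3/2}/\sqrt m$ with $K$ large. Call $X$ *separated* if $|a_j(X)|>\eta$ for all $j$ and $|a_j(X)^2-a_l(X)^2|>\eta$ for all $j\ne l$. We claim that for separated $X$, the estimator follows $D^{\rm ML}(X)$ exactly.

Take any maximizer of $\Lambda$ over the nonnegative edge lengths of $\tau_j$. By Lemma 2, it has $s+|h|\le K|X|$. Increase $s$ while adjusting $h$ so that $sw_j+Wh$ moves along $v_j$. The derivative of $\Lambda$ in this direction is

$$\sigma_ja_j-s\sigma_j^2+O(K\log m/\sqrt m).$$

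It must vanish if $s>0$ and be nonpositive if $s=0$. Hence $s=0$ when $a_j<-\eta$, and $s>0$ when $a_j>\eta$. By (6), the maximum value is $(a_j)_+^2/2$ plus a term independent of $j$, up to an error smaller than $\eta/4$.

If all $a_j<-\eta$, every ML tree thus has topology $\tau$ and is resolved uniformly. Otherwise, consider the resolution with the largest $a_j$. It beats every resolution with $a_l<-\eta$, whose maximum is attained on $\tau$. It beats the others by the estimate of the maximum value. This proves the claim.

Finally, the Gaussian coordinates $a_j$, and the pairs $(a_j-a_l,a_j+a_l)$, have densities at most $K$. On the event $|a|\le K\sqrt{\log m}$, the probability that some $|a_j|$ or $|a_j^2-a_l^2|$ is at most $K\eta$ is therefore at most $K\eta\log m$. Outside this event, $X$ is separated and gives the same decision as its Gaussian approximation. ∎

### 3.4 Averaging over the coalescent

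Proof of Theorem 1: A genealogy specifies the mergers in each population and their times. Its density is

$$\exp\Big(-\sum_e\int\tbinom{j_e(s)}2\,ds\Big),$$

where $j_e(s)$ is the number of lineages in population $e$ at time $s$ (Rannala and Yang, 2003). From now on, multiplicative constants may depend on all the fixed bounds.

*Long genealogies.* Let $\omega$ be the time of the last merger, measured from the bottom of the root population. Split the genealogies into slices $r\le\omega<r+1$, $r=0,1,\dots$. On slice $r$, the density is at most $e^{-r}$, the merger times lie in a box of side $O(1+r)$, and we may take $L=O(1)+2\mu_{\rm root}(r+1)$. Each estimate below thus carries a factor $K(1+r)^ne^{-r}$.

Only finitely many quantities $K=Ce^{CL}$ occur, and their exponents depend only on $n,Q,\pi,\ell_{\min}$. Choose $\mu_0$ so that all of them are $O(e^{r/2})$. The factors are then summable over $r$, and we suppress them.

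*Exceptional short edges.* Call an internal edge *simple* if it joins two consecutive mergers in one population, the upper of which is not the root of the genealogy. Call a merger *pinned* if it occurs within time $O(s)$ of a later merger in its population, or of a boundary of that population. Integrating the merger times from earliest to latest, each pinned merger contributes a factor $O(s)$.

An internal edge of length at most $s$ pins its lower endpoint, so $\Pr(t\le s)=O(s)$. Two such edges pin two mergers, so $\Pr(\delta\le s)=O(s^2)$. A non-simple internal edge of length at most $s$ also pins two mergers:

- if it passes through the root or crosses a population boundary, both endpoints are pinned;
- otherwise, its lower endpoint and an intervening merger are pinned.

Consequently, the error in Lemma 4 has expectation $O(1/m)$ for PS, and $O(\log^3m/m)$ for ML and BS. By Lemma 3(a), at a further cost of $O(1/m)$ we may replace the main term for the shortest edge by the sum of the corresponding terms over all simple edges.

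*Simple edges.* Let $H$ range over genealogies that have exactly one merger of three lineages, which is not the last merger. The density formula above defines a finite measure $P_3$ on them. Each $H$ gives an unrooted tree $(\tau(H),y(H))$. Let $\mu(H)$ be the rate in the population of the triple merger, and let $j(H)$ be the number of lineages there just before it. Let $\mathrm{gap}(H)$ be the time from the triple merger to the next merger in that population, or to the top of the population.

Genealogies with a marked simple edge correspond bijectively to triples $(H,i,s)$ with $i\in\{1,2,3\}$ and $0<s<\mathrm{gap}(H)$. The pair specified by $\tau_i$ merges at the time of the triple merger, and the third lineage joins it $s$ units later. The density of this genealogy is

$$e^{-(j(H)-2)s}\,dP_3(H)\,ds,$$

which does not depend on $i$. The marked edge has length $\mu(H)s$, and contracting it gives lengths $y(H)+O(s)$.

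Replace the exponential factor by 1, replace these lengths by $y(H)$, and extend the integral over $s$ to $(0,\infty)$. By Lemma 3(a) and the bound $P_3(\mathrm{gap}\le s)=O(s)$, each change costs at most a constant times $\int_0^\infty Kse^{-m\mu_{\min}^2s^2/K}ds=O(1/m)$. After substituting $u=\sqrt m\,\mu(H)s$, what remains is $m^{-1/2}$ times

$$\int\sum_{j=1}^3\mathbf 1\{T=\tau_j(H)\}\,\frac{\beta_j(y(H))}{\mu(H)}\,dP_3(H).\tag{9}$$

Define $\Gamma(T)$ to be (9) with $\beta=\beta^{\rm ML}$. Lemma 3(b) gives all three expansions. ∎

## 4 RESULTS

*Overview.* Let $q(T,T')$ be the number of quartet trees shared by $T$ and $T'$. Exact ASTRAL maximizes $\sum_{l=1}^kq(T,\hat G_l)$ over binary trees $T$. Default ASTRAL maximizes it over the trees whose bipartitions all occur in the input. For fixed $m$, we call a method *consistent* if it almost surely returns the unrooted species tree for all large $k$. We call it *positively misleading* if it almost surely returns a different tree for all large $k$.

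We use one standard fact (Allman *et al.*, 2011). If four species are separated by an internal path of length $x$ in the unrooted species tree, the matching gene quartet has probability $1-\frac23e^{-x}$, and each alternative has probability $\frac13e^{-x}$. The margin is therefore $1-e^{-x}$.

### 4.1 Genes of length $1/f$ suffice with posterior samples

THEOREM 2. *Let every internal edge of the unrooted species tree have length at least $f\in(0,1]$, and let $0<\varepsilon<1$. In each of the following cases, ASTRAL returns the unrooted species tree with probability at least $1-\varepsilon$.*

*(a) The species tree is admissible, $m\ge C/f$ and $k\ge Cf^{-2}\log(2/\varepsilon)$. Exact or default ASTRAL is run on one posterior sample per gene.*

*(b) The species tree is admissible, $m\ge2$, $m/\log^3m\ge C/f$ and $k\ge Cf^{-2}\log(2/\varepsilon)$. Exact or default ASTRAL is run with weight $2+\sqrt2$ on the ML tree of each gene, and weight $-(1+\sqrt2)$ on one bootstrap tree of each gene.*

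*(c) All ancestral populations have a common rate $\mu$, no larger than the value of $\mu_0$ for four species. Pendant lengths are at least $\ell_{\min}$, root-to-leaf lengths are at most $\ell_{\max}$, $m\ge C/f$ and $k\ge Cf^{-2}\log(n/\varepsilon)$. Exact ASTRAL is run on quartet trees, one sampled from the four-taxon posterior for each gene and each set of four species.*

*In (a) and (b), $C$ depends on the same quantities as in Theorem 1. In (c), it depends only on $Q,\mu,\ell_{\min},\ell_{\max}$ and the four-taxon prior, and not on $n$.*

Proof: (a) By Theorem 1, every correct quartet has an expected margin of at least $1-e^{-f}-O(1/m)\ge f/4$. By Hoeffding's inequality and a union bound, all observed margins are positive with probability at least $1-\varepsilon/2$. The species tree is then the unique optimum.

With probability bounded away from zero, no merger occurs below the root population. Hence $\min_TP(T)\ge c$, and $\min_TP_m^{\rm PS}(T)\ge c/2$ for large $m$. So the species tree topology is itself in the input with probability at least $1-\varepsilon/2$, and default ASTRAL also finds it.

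(b) The weights sum to 1, and $(2+\sqrt2)-\sqrt2(1+\sqrt2)=0$. The weighted frequencies thus have bias $O(\log^3m/m)$. Each gene makes a bounded contribution, so the argument for (a) applies.

(c) The restriction of the model to any four species is admissible, with $x_{\max}=\ell_{\max}/\mu$. Apply Theorem 1 with $n=4$ to each restriction, and take a union bound over the $\binom n4$ sets. ∎

Part (b) extrapolates to zero noise, in the spirit of Cook and Stefanski (1994). The negative weights cause no difficulty for ASTRAL's dynamic program, which only requires an additive score.

The benefit of posterior samples extends to other analyses of gene tree topologies.

COROLLARY 1. *For an admissible species tree, the total variation distance between $k$ posterior-sampled topologies and $k$ true gene tree topologies is $O(\sqrt k/m)$.*

Proof: Since $\min_TP(T)\ge c$, Theorem 1 bounds the $\chi^2$ divergence for one gene by $O(m^{-2})$. The Kullback–Leibler divergence for $k$ genes is then $O(k/m^2)$, and Pinsker's inequality applies. ∎

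Thus, as long as $k=o(m^2)$, every test or estimator based on unrooted gene tree topologies has the same error probability on posterior samples as on true gene trees, up to $o(1)$.

### 4.2 The thresholds for ML and bootstrap trees

Let $T_0^*$ be an admissible species tree in which one internal branch, not incident to the root, has length zero, and all others have positive length. Contracting that branch gives a trichotomy and an unrooted topology $\tau$. With $\Gamma$ computed for $T_0^*$, put

$$N=|A_1||A_2||A_3||A_4|,\qquad b_j=\frac1N\sum_T\Gamma(T)\,q(\tau_j,T),\qquad \kappa_i=\max_jb_j-b_i.$$

Let $T^*_{i,f}$ be an admissible tree that resolves the trichotomy as $\tau_i$, by a branch of length $f$. Its other parameters may vary with $f$, for example to preserve a clock. We require that they converge to those of $T_0^*$ as $f\to0$, and that the other internal branches stay bounded away from zero.

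THEOREM 3. *For every such family and every $\eta>0$, there is $m_0$ such that the following holds for all $m\ge m_0$ and all $f>0$ in the family. Exact and default ASTRAL on ML gene trees are*

- *consistent if $f\sqrt m\ge\kappa_i+\eta$, and*
- *positively misleading if $f\sqrt m\le\kappa_i-\eta$.*

*On bootstrap gene trees, the same holds with $\sqrt2\,\kappa_i$ in place of $\kappa_i$.*

Proof: For large $m$, every topology has positive probability, so the default and exact versions eventually coincide. By the strong law of large numbers, it suffices to compare expected scores. If $f\sqrt m$ exceeds a large constant, Theorem 1 makes every quartet margin positive. We may therefore assume $f=O(1/\sqrt m)$.

Expression (9) is continuous as $f\to0$. Indeed, genealogies with a merger in the short population contribute $O(f)$, and dominated convergence applies to the rest.

On true gene trees, a topology that does not refine $\tau$ has expected score below that of $\tau_i$ by a fixed amount. It therefore cannot be optimal for large $m$. Two resolutions of $\tau$ differ on exactly $N$ quartets. For $j\ne i$, the expected score of $\tau_i$ minus that of $\tau_j$ is thus

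$$N\left(1-e^{-f}-\frac{b_j-b_i}{\sqrt m}\right)+o(m^{-1/2})=\frac N{\sqrt m}\big(f\sqrt m-(b_j-b_i)+o(1)\big).$$

This proves the claim for ML. For BS, each $b_j$ is multiplied by $\sqrt2$. ∎

When $\kappa_i>0$, the critical lengths are asymptotically $\kappa_i^2/f^2$ and $2\kappa_i^2/f^2$. Pooling a fixed number of bootstrap trees per gene leaves the expected scores unchanged. The second threshold therefore applies both to the All BS procedure of Mirarab *et al.* (2014) and to each replicate of their site-only multi-locus bootstrap.

### 4.3 When the threshold is positive

Fix a rooted tree that is binary except for one trichotomy at a non-root vertex. Give its branches positive lengths in substitutions per site, and let $(\tau,y)$ be its unrooted version. Give all populations the same rate $\mu$, so that a branch of length $\ell$ lasts $\ell/\mu$ coalescent units. Small $\mu$ then means little incomplete lineage sorting away from the trichotomy.

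THEOREM 4. *In this setting,*

$$\lim_{\mu\to0}\mu\kappa_i=\tfrac13\Big(\max_j\beta_j^{\rm ML}(y)-\beta_i^{\rm ML}(y)\Big).$$

*For almost every choice of branch lengths, the limit is positive for at least one $i$. The same is true for almost every clock-like choice, provided that some child of the trichotomy is not a leaf.*

We first compute the Gaussian model for short edges. Let $\ell_1,\dots,\ell_4$ be the stem lengths of $y$.

LEMMA 5. *Let $y$ have positive edge lengths. At the tree $\epsilon y$, as $\epsilon\to0$, the matrix $\rho$ tends to the identity and $\epsilon^2\sigma_j^2\to\iota_j$, where*

$$\iota_1=\sum_{x\ne x'}\left(\frac{\ell_1\ell_2}{\nu_{x'}}+\frac{\ell_3\ell_4}{\nu_x}\right)^{-1},$$

*and $\iota_2,\iota_3$ are given by the other two pairings of the stems.*

Proof: If a pattern $z$ has parsimony score $r$ on $\tau$, then $p(z)=\Theta(\epsilon^r)$. Differentiating along an edge allows one change on that edge without a factor $\epsilon$. On an old edge this replaces one change, and on a new edge it replaces at most two. Hence

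$$\partial_ep(z)=O(\epsilon^{(r-1)_+}),\qquad w_j(z)=O(\epsilon^{(r-2)_+}).$$

Say that a pattern *matches* a split if it has state $x$ on one side and $x'\ne x$ on the other. On a matching pattern, the derivative along that split tends to $\nu_xQ_{xx'}$. On every other nonconstant pattern it is $O(\epsilon)$.

It follows that matching patterns contribute $\Theta(\epsilon^{-1})$ to $|\partial_ep|^2$, and the rest contribute $O(1)$. For $|w_j|^2$ the two contributions are $\Theta(\epsilon^{-2})$ and $O(\epsilon^{-1})$. Distinct splits have disjoint sets of matching patterns, so the normalized derivatives are asymptotically orthonormal. Thus $\rho$ tends to the identity and $\sigma_j/|w_j|\to1$.

A pattern matching the new split of $\tau_1$ has exactly two explanations with two changes: both on stems 1 and 2, or both on stems 3 and 4. Its probability is

$$\epsilon^2\big(\nu_{x'}Q_{x'x}^2\,\ell_1\ell_2+\nu_xQ_{xx'}^2\,\ell_3\ell_4\big)+O(\epsilon^3).$$

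Summing $w_1(z)^2/p(z)$ over these patterns and using reversibility gives the formula. ∎

Proof of Theorem 4: We ignore the population of length zero. For any other population $e$, let $\omega_e$ be the time during which it holds at least two lineages. The density of $P_3$ is at most $e^{-\sum_e\omega_e}$, and all mergers in $e$ occur by time $\omega_e$. So $\sum_e\omega_e$ has exponential tails under $P_3$, uniformly in $\mu$. Also, $|\beta^{\rm ML}(y(H))|\le Ce^{C\mu\omega}$, with $C$ independent of $\mu$.

Every population length tends to infinity as $\mu\to0$. Hence genealogies in which some population ends with more than one lineage contribute $o(1)$ to $\mu\Gamma$. In the remaining genealogies, the triple merger occurs in the population above the trichotomy, $\tau(H)=\tau$, and $y(H)=y+O(\mu\sum_e\omega_e)$. Their total mass tends to $\int_0^\infty e^{-3s}ds=1/3$.

By dominated convergence, $\mu\Gamma(\tau_j)\to\beta_j^{\rm ML}(y)/3$, and $\mu\Gamma(T)\to0$ for all other $T$. Therefore $\mu(b_j-b_i)\to(\beta_j^{\rm ML}(y)-\beta_i^{\rm ML}(y))/3$, which gives the stated limit.

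Since $\sum_j\beta_j^{\rm ML}=0$, some limit is positive exactly when $\beta^{\rm ML}(y)\ne0$. The unrestricted and the clock-like lengths each form a relatively open convex cone. By analyticity, it suffices to find one point of each cone where $\beta^{\rm ML}\ne0$.

At the identity matrix, all $F_{ij}$ equal a common $F>0$ by symmetry. So (4) and Lemmas 3(c) and 5 give

$$\frac{\beta_j^{\rm ML}(\epsilon y)}{\epsilon}\longrightarrow F\Big(\sum_i\iota_i^{-1/2}-3\iota_j^{-1/2}\Big).\tag{10}$$

This vector is nonzero unless $\iota_1=\iota_2=\iota_3$. As $\ell_1\to0$, the ratio $\iota_1:\iota_2:\iota_3$ tends to $\ell_2:\ell_3:\ell_4$. It is therefore enough to take $\ell_1$ small and $\ell_4\ne\ell_2$.

This is also possible under a clock. Let stem 1 lead to a non-leaf child, placed just below the trichotomy. Let stem 4 lead towards the root, and adjust it by raising the ancestors of the trichotomy. ∎

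### 4.4 The order $1/f$ is tight for posterior samples

THEOREM 5. *For every $Q$ and every four-taxon prior as in Section 2, there are $c>0$ and admissible four-taxon species trees $T_f^*$, with common bounds and unrooted internal length $f$, for which the following holds. For all large $m$ and all $0<f\le c/m$, ASTRAL on posterior samples is positively misleading.*

Proof: Throughout, $\psi=\psi^{\rm PS}$. Define

$$U_{ij}(y)=\int_0^\infty u\,\psi_{ij}(y,u)\,du,\qquad U_j=\sum_iU_{ij}=\sum_{i\ne j}(U_{ij}-U_{ji}).$$

*Step 1: a star tree with $U_1\ne0$.* First suppose that $\rho$ is the identity and $\sigma_2=\sigma_3=r\sigma_1$ with $r\ge1$. Then

$$D_2^{\rm PS}\ge\frac1r\cdot\frac{J(a_2)}{J(a_1)+J(a_2)+J(a_3)},\qquad D_1^{\rm PS}\le\left(\frac{rJ(a_1)}{J(a_2)}\right)^{1/2}.$$

The first inequality gives $\sigma_1^2U_{12}\ge c/r$, that is, $\sigma_2^2U_{12}\ge cr$. With independent standard normal $N_1,N_2$, the second gives

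$$\sigma_2^2U_{21}\le\sqrt r\;E\big[J(N_1)^{1/2}\big]\int_0^\infty s\,E\big[J(s+N_2)^{-1/2}\big]ds\le C\sqrt r.$$

Here we used $J(a)\le3e^{a_+^2/2}$ and $1/J(a)\le C(1+|a|)e^{-a_+^2/2}$. The same bounds hold with index 3 in place of 2, so $U_1<0$ for large $r$.

Now take pendant lengths $y=\epsilon(1,1,\alpha,\alpha)$. By Lemma 5, as $\epsilon\to0$ the model approaches the one just considered, with $r$ arbitrarily large when $\alpha$ is small. By dominated convergence, $\sigma_2^2U_1$ is continuous in $\rho$ and in the ratios of the $\sigma_j$. We can therefore fix $y$ with $U_1(y)\ne0$.

*Step 2: the bias on a star species tree.* Let the species tree be the star with pendant lengths $y$ and root rate $\mu$. The waiting times $t_4,t_3,t_2$ between mergers are independent exponentials with rates $6,3,1$. There are two cases.

- With probability $2/3$, the genealogy is a caterpillar, and $t/\mu=t_3$ has density $3e^{-3s}$.
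- With probability $1/3$, it is balanced, and $t/\mu=t_3+2t_2$ has density $\frac32s+O(s^2)$.

Let $y^\circ$ be the pendant lengths of the gene tree after setting $t_3=0$. They differ from the actual pendant lengths by $O(t)$. In each case, $y^\circ$, $t$ and the unrooted topology are independent, and the topology is uniform.

Apply Lemma 4, and use Lemma 3(a) to replace the pendant lengths by $y^\circ$. The density of $t$ is $O(1/\mu)$. Summing over slices as in Section 3.4, the total error is $O(1/(\mu m))$, with a constant independent of small $\mu$. In the caterpillar case, expand $3e^{-3s}=3-9s+O(s^2)$. The constant term contributes nothing, because $\beta^{\rm PS}=0$. The linear terms of the two cases have total coefficient

$$\tfrac13\left(\tfrac23\cdot(-9)+\tfrac13\cdot\tfrac32\right)=-\tfrac{11}6.$$

In both cases $E\,U_j(y^\circ)=U_j(y)+O(\mu)$. Hence

$$\limsup_{m\to\infty}\left|m\Big(P_m^{\rm PS}(\tau_j)-\frac13\Big)+\frac{11\,U_j(y)}{6\mu^2}\right|\le\frac C\mu.$$

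Fix $\mu$ small enough. Then there are $i,j$ and $c'>0$ such that $P_m^{\rm PS}(\tau_j)-P_m^{\rm PS}(\tau_i)\ge c'/m$ for all large $m$.

*Step 3: resolving the star.* Let $T_f^*$ be the balanced species tree with unrooted topology $\tau_i$. Give its two internal branches length $f/2$ and rate $\mu$, and shorten each pendant branch by $\mu f/2$. With probability $e^{-f}$, no merger occurs below the root population, and the gene tree then has exactly the distribution of Step 2. Each topology probability thus changes by at most $f$. For $f\le c'/(3m)$, the wrong topology $\tau_j$ remains more probable than $\tau_i$. On four species, ASTRAL returns the most frequent topology. ∎

## 5 DISCUSSION AND CONCLUSIONS

With many genes, the accuracy of a summary method is limited by the net bias of its input trees. Under the assumptions of Section 2, bootstrapping enlarges the leading bias of ML by a universal factor $\sqrt2$, and posterior sampling removes it. The first result gives a mechanism for the loss of accuracy observed by Mirarab *et al.* (2014). The second answers their question about Bayesian samples in this setting: the worst-case gene length falls from order $1/f^2$ to order $1/f$, with no change to ASTRAL and no coalescent prior.

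The direction of the ML bias is also informative. Under the Jukes–Cantor model, $\iota_1=3/(\ell_1\ell_2+\ell_3\ell_4)$. By (10), when edges are short, ML under-represents the resolution that joins the two longest stems. A short edge is hardest to detect in that resolution, so it loses more genes to the other two than it gains from them. The posterior gives it extra weight through the factor $1/\sigma_j$ in $I_j$. For a single gene this appears as long-branch attraction (Susko, 2008, 2015), but across genes it is exactly the correction required. This does not conflict with the attraction found for ML by Roch *et al.* (2019), who fix $m$ and then shrink the edges.

The results have several limits. They are asymptotic in $m$, and we have not estimated the constants or run simulations. Except in Theorem 2(c), the constants may grow quickly with the number of species. We assume a correct and known substitution model, and exact sampling from the posterior. The cancellation is proved for posterior *samples*, and does not extend automatically to the most probable tree or to a consensus tree. Finally, the lower bounds concern these three inputs to ASTRAL. Some methods that work directly with sequences are consistent at fixed gene length under their own assumptions (Dasarathy *et al.*, 2015). The main open questions are how the constants depend on $n$, and how much of the cancellation survives an incorrect substitution model.

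## REFERENCES

Allman,E.S., Degnan,J.H. and Rhodes,J.A. (2011) Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *J. Math. Biol.*, **62**, 833–862.

Buneman,P. (1971) The recovery of trees from measures of dissimilarity. In: *Mathematics in the Archaeological and Historical Sciences*. Edinburgh University Press, pp. 387–395.

Chernoff,H. (1954) On the distribution of the likelihood ratio. *Ann. Math. Stat.*, **25**, 573–578.

Cook,J.R. and Stefanski,L.A. (1994) Simulation-extrapolation estimation in parametric measurement error models. *J. Am. Stat. Assoc.*, **89**, 1314–1328.

Dasarathy,G., Nowak,R. and Roch,S. (2015) Data requirement for phylogenetic inference from multiple loci: a new distance method. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, **12**, 422–432.

DeGiorgio,M. and Degnan,J.H. (2014) Robustness to divergence time underestimation when inferring species trees from estimated gene trees. *Syst. Biol.*, **63**, 66–82.

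Efron,B., Halloran,E. and Holmes,S. (1996) Bootstrap confidence levels for phylogenetic trees. *Proc. Natl Acad. Sci. USA*, **93**, 13429–13434.

Huelsenbeck,J.P. and Rannala,B. (2004) Frequentist properties of Bayesian posterior probabilities of phylogenetic trees under simple and complex substitution models. *Syst. Biol.*, **53**, 904–913.

Komlós,J., Major,P. and Tusnády,G. (1975) An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, **32**, 111–131.

Mirarab,S. (2019) Species tree estimation using ASTRAL: practical considerations. arXiv:1904.03826.

Mirarab,S., Reaz,R., Bayzid,M.S., Zimmermann,T., Swenson,M.S. and Warnow,T. (2014) ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics*, **30**, i541–i548.

Rannala,B. and Yang,Z. (2003) Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. *Genetics*, **164**, 1645–1656.

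Roch,S., Nute,M. and Warnow,T. (2019) Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. *Syst. Biol.*, **68**, 281–297.

Roch,S. and Warnow,T. (2015) On the robustness to gene tree estimation error (or lack thereof) of coalescent-based species tree methods. *Syst. Biol.*, **64**, 663–676.

Sayyari,E. and Mirarab,S. (2016) Fast coalescent-based computation of local branch support from quartet frequencies. *Mol. Biol. Evol.*, **33**, 1654–1668.

Shekhar,S., Roch,S. and Mirarab,S. (2018) Species tree estimation using ASTRAL: how many genes are enough? *IEEE/ACM Trans. Comput. Biol. Bioinform.*, **15**, 1738–1747.

Susko,E. (2008) On the distributions of bootstrap support and posterior distributions for a star tree. *Syst. Biol.*, **57**, 602–612.

Susko,E. (2015) Bayesian long branch attraction bias and corrections. *Syst. Biol.*, **64**, 243–255.
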